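# On Convergence Properties of the Method of Scoring for Poorly Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the likelihood of a univariate Gaussian location mixture can be maximized when its components overlap. We show that the method of scoring, with each step completed by a Gaussian quadrature, converges from every nondegenerate starting point. Its linear rate depends only on the number $K$ of fitted components and on a bound for the means. The true components may be arbitrarily close, arbitrarily light, or fewer than $K$. With $N$ observations and a small penalty, the method reaches minimax accuracy in $O(\log N)$ iterations. Once $N$ is large enough to detect all $K$ components, it converges without a penalty to the global maximum likelihood estimate, again at a uniform rate. We then show that in the usual parameters, EM and monotone forms of gradient ascent, Newton's method and scoring can need order $\Delta^{-(K-1)}$ iterations to converge locally at separation $\Delta$. From the same starting points, scoring without a monotonicity test converges quadratically.

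## 1 Introduction

The EM algorithm (Dempster, Laird & Rubin, 1977) is slow on mixtures whose components overlap heavily, and there has been a long disagreement about whether other algorithms do better. Redner and Walker (1984) recommended Newton's method, quasi-Newton methods and scoring. Xu and Jordan (1995) replied that overlap makes the Hessian ill-conditioned, so that these methods should be expected to suffer as well. They counted EM's monotonicity and its automatic handling of constraints as reasons to prefer it.

Much of the later theory assumes that the components are far apart (Ma, Xu & Jordan, 2000; Kwon & Caramanis, 2020; Zhou, Xu, Fazel & Du, 2025). For a symmetric pair of components fitted to a single Gaussian, EM converges sublinearly (Dwivedi et al., 2020), whereas Newton's method needs logarithmically many steps in the one-parameter version of the problem (Ho et al., 2020). Wang, Charisopoulos and Fazel (2026) design gradient methods that converge locally at a linear rate for overfitted mixtures. Closest to our setting, a recent preprint (arXiv:2612.34252) proves that population EM converges globally for univariate mixtures with free weights. We know of no earlier likelihood iteration with a global linear rate that is uniform in the separation and the weights, for general $K$.

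We give such an iteration here. It computes the ordinary scoring direction, applies it to the moments of the mixing distribution, and recovers weights and means by Gaussian quadrature. The main difficulty is to show that the iterates never stall against the boundary of the parameter space, with constants that remain valid when the true mixture is itself on that boundary.

We also show that Xu and Jordan's doubts about the standard alternatives were justified, for a reason other than conditioning. The good fits form a thin curved ridge, and only very short line segments fit inside it. One can be fast by leaving the ridge, or by choosing coordinates in which it is straight.

Section 2 defines the algorithm. Section 3 relates the scoring direction to the moments. Section 4 proves global convergence, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 The scoring algorithm for Gaussian mixtures

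We consider univariate components with a known common variance, taken to be one. Let $\phi_y$ be the $N(y,1)$ density. For a distribution $\nu$ on $J=[-R,R]$, write $\nu(f)=\int f\,d\nu$ and $p_\nu=\int\phi_y\,d\nu(y)$. The model is

$$p=p_\nu,\qquad \nu=\sum_{j=1}^K\alpha_j\delta_{m_j}.\tag{1}$$

We call $\nu$ *proper* if its $K$ weights are positive and its means are distinct interior points of $J$. Its *node polynomial* is $\omega(y)=\prod_j(y-m_j)$. The vector $\Theta$ collects the weights and means, and derivatives are taken within the affine space $\sum_j\alpha_j=1$.

The true density is $p^*=p_{\nu^*}$, where $\nu^*$ is any distribution on $J$ with at most $K$ atoms. The data distribution $\mathcal D$ is either $p^*$ itself (the population case) or the empirical distribution of $N$ independent draws from it. The log likelihood is $l(\Theta)=E_{\mathcal D}\log p$.

We allow a fraction $\gamma\in[0,1]$ of pseudo-data. With $U$ uniform on $J$, put

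$$l_\gamma=(1-\gamma)\,l+\gamma\int p_U\log p,\qquad \lambda=(1-\gamma)\nu^*+\gamma U .$$

The scoring direction is $d=(\delta\alpha,\delta m)=F^{-1}\nabla l_\gamma$, where $F$ is the Fisher information of one observation at $\Theta$. The derivative of $\nu(f)$ along $d$ is

$$\tau(f)=\sum_j\big[\delta\alpha_j f(m_j)+\alpha_j\,\delta m_j f'(m_j)\big].$$

Ordinary scoring moves to $\Theta+\eta d$. *Quadrature scoring* moves to the $K$-atom distribution $\nu^+$ defined by

$$\nu^+(f)=\nu(f)+\eta\,\tau(f)\quad\text{for all polynomials of degree at most }2K-1.\tag{2}$$

If the right side is positive on $s^2$ for every nonzero polynomial $s$ of degree below $K$, then $\nu^+$ exists, is unique, and has positive weights and distinct atoms. It is the Gaussian quadrature rule of that functional, found from a $K\times K$ eigenvalue problem (Golub & Welsch, 1969). Like EM, an iteration makes one pass over the data.

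Until Section 5, $c$ and $C$ denote positive constants that depend only on $K$ and $R$. For a polynomial, $\|f\|_J$ is its maximum modulus on $J$. For a function of the observation $x$, let

$$|v|_*=\sup_x\frac{|v(x)|+|v'(x)|}{e^{(R+1)|x|}\phi_0(x)} .$$

We measure the sampling error by

$$\varepsilon=\int e^{4(R+1)|x|}\,\Big|\mathcal D(-\infty,x]-\int_{-\infty}^x p^*\Big|\,dx .$$

In the population case $\varepsilon=0$. For a sample, the binomial variance formula gives $E\varepsilon\le C/\sqrt N$.

Every mixture on $J$ satisfies $ce^{-R|x|}\le p/\phi_0\le e^{R|x|}$ and $|p'|\le(|x|+R)p$. Integration by parts therefore gives

$$\Big|E_{\mathcal D}\chi-\int\chi p^*\Big|\le C\varepsilon\cdot
\begin{cases}|v|_* & \chi=v/p,\\ |v_1|_*|v_2|_* & \chi=v_1v_2/(p_1p_2),\\ |p^*-p|_* & \chi=\log(p^*/p),\end{cases}\tag{3}$$

for any mixtures $p,p_1,p_2$ on $J$.

## 3 Connection between scoring and the method of moments

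We now show that the scoring direction points at the true moments, up to an error controlled by the node polynomial.

For a mixture $p$ on $J$, let $\langle v_1,v_2\rangle=\int v_1v_2/p$, with norm $\|\cdot\|$. Write $\phi[y_1,\dots,y_n]$ for the divided difference of $y\mapsto\phi_y$, with repeated nodes allowed. Divided differences are averages of derivatives. Those of bounded order with nodes in $J$ are thus bounded in $|\cdot|_*$ and continuous in the nodes.

Let $Y$ be a polynomial with leading coefficient $\pm1$ and roots $y_1,\dots,y_n\in J$, where $n\le2K$. Let $T_Y$ be the span of $\phi[y_1],\dots,\phi[y_1,\dots,y_n]$. This is also the span of $\phi_y$ and its $y$-derivatives at the roots, counted by multiplicity. In particular $T_Y\subset T_{Y'}$ when $Y$ divides $Y'$. Newton's interpolation formula reads

$$\phi_y=\big(\text{a polynomial in $y$ of degree $<n$ with coefficients in }T_Y\big)\pm Y(y)\,\phi[y_1,\dots,y_n,y].\tag{4}$$

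If $\Pi_Y$ is the orthogonal projection onto $T_Y$, it follows that

$$(I-\Pi_Y)\phi_y=Y(y)\,\psi_Y(y),\qquad \psi_Y(y)=\pm(I-\Pi_Y)\,\phi[y_1,\dots,y_n,y].$$

Finally, let $\mathrm{He}_r$ be the Hermite polynomial that satisfies $\int\mathrm{He}_r\,\phi_y=y^r$.

**Lemma 1** *The following hold uniformly in $p$ and in the roots.*

*(a) On $T_Y$, the quantities $\|v\|$, $|v|_*$ and $\max_{r<2K}|\int \mathrm{He}_r\,v|$ are within constant factors of one another.*

*(b) If $\deg Y=\deg Y'$, then $\|\Pi_{Y'}v\|\ge c\|v\|$ for all $v\in T_Y$.*

*(c) For $y,y'\in J$, we have $|\psi_Y(y)|_*\le C$ and $\langle\psi_Y(y),\psi_Y(y')\rangle\ge c$.*

**Proof.** Let $n\le2K+1$ and $\mathbf y,\mathbf z\in J^n$. Andréief's identity gives

$$\det\big(\langle\phi[y_1,\dots,y_a],\phi[z_1,\dots,z_b]\rangle\big)_{a,b}
=\int_{x_1<\dots<x_n}D_{\mathbf y}(\mathbf x)D_{\mathbf z}(\mathbf x)\prod_i\frac{dx_i}{p(x_i)},$$

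where $D_{\mathbf y}(\mathbf x)=\det(\phi[y_1,\dots,y_a](x_i))_{a,i}$. A nontrivial combination of the functions $\phi[y_1,\dots,y_a]$ is $\phi_0$ times a real exponential polynomial with $n$ coefficients, so it has at most $n-1$ real zeros. Hence $D_{\mathbf y}(\mathbf x)$ never vanishes on the connected set $J^n\times\{x_1<\dots<x_n\}$, and the integral is positive.

The matrix entries are continuous in the nodes and, by dominated convergence, in the mixing distribution of $p$ under the weak topology. By compactness, the determinant is at least $c$, and the matrix and its inverse are bounded.

The case $\mathbf y=\mathbf z$ shows that $\|v\|$ and $|v|_*$ are equivalent to the size of the coefficients of $v$. The matrix $(\int\mathrm{He}_{r-1}\,\phi[y_1,\dots,y_a])_{r,a}$ is bounded and triangular with unit diagonal, which completes (a). The general case gives (b). The norm bound in (c) follows from (a). By the Schur complement formula, the inner product in (c) is a ratio of two of the determinants above. □

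If $p$ and $\bar p$ each have at most $K$ components, then $\bar p-p\in T_Y$ for some $Y$ of degree $2K$. Write $\mathrm{KL}(\bar p,p)=\int\bar p\log(\bar p/p)$. Then

$$c\|\bar p-p\|^2\le \mathrm{KL}(\bar p,p)\le\|\bar p-p\|^2.\tag{5}$$

The upper bound is the usual one by $\chi^2$. The lower bound follows from (a), since Cauchy–Schwarz gives $|\int\mathrm{He}_r(\bar p-p)|^2\le C\int(\sqrt{\bar p}-\sqrt p)^2\le C\,\mathrm{KL}(\bar p,p)$. With $D=\|p^*-p\|$, Eqs. (3) and (5) give

$$cD^2-C\varepsilon D\le l(\Theta^*)-l(\Theta)\le D^2+C\varepsilon D.\tag{6}$$

**Theorem 1** *Let $\nu$ be proper, and let $\dot p$ be the derivative of $p$ along the scoring direction. Then*

$$\dot p=\Pi_{\omega^2}(p_\lambda-p)+\zeta=p_\lambda-p-\int\omega^2\,\psi_{\omega^2}\,d\lambda+\zeta,\qquad|\zeta|_*\le C\varepsilon.\tag{7}$$

*Consequently, with $S=\lambda(\omega^2)+\varepsilon$, every polynomial $f$ of degree at most $2K$ satisfies*

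$$|\tau(f)-\lambda(f)+\nu(f)|\le C\|f\|_J\,S.\tag{8}$$

**Proof.** The derivatives of $p$ along parameter directions are exactly the $v\in T_{\omega^2}$ with $\langle v,p\rangle=\int v=0$. On this tangent space the Fisher information is $\langle\cdot,\cdot\rangle$. By Eq. (3) and Lemma 1(a), the derivative of $l_\gamma$ along $v$ is $\langle v,p_\lambda-p\rangle+O(\varepsilon\|v\|)$.

So $\dot p$ is the projection of $p_\lambda-p$ onto the tangent space, plus a tangent vector of norm $O(\varepsilon)$. Since $p\in T_{\omega^2}$ and $p_\lambda-p\perp p$, that projection is $\Pi_{\omega^2}(p_\lambda-p)$. The second form of Eq. (7) follows from the definition of $\psi_{\omega^2}$. Integrating against Hermite polynomials gives Eq. (8). □

The positivity in Lemma 1 is the classical total positivity of the Gaussian kernel (Karlin, 1968), which Lindsay and Roeder (1993) applied to mixtures. The comparison of divergences with moments in Eq. (5) is known (Doss, Wu, Yang & Zhou, 2023). Lindsay (1989) and Wu and Yang (2020) use quadrature to turn estimated moments into a mixture, without maximizing the likelihood. Katsevich and Bandeira (2023) relate the likelihood to moment matching at low signal-to-noise ratio.

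## 4 Constraint satisfaction and global convergence

Throughout this section, $w$ is one of the polynomials $1$, $R-y$ and $R+y$, and $s$ is a real polynomial of degree below $K$. Call $B=wq^2$ *basic* if $q$ is monic, has degree below $K$, and has all its roots in $J$. The *margin* of a distribution on $J$ is

$$\mu(\nu)=\min_{B\text{ basic}}\nu(B).$$

A distribution with at most $K$ atoms is proper exactly when its margin is positive. If its $K$ means are at least $\Delta\le2$ apart, and at least $\Delta'\le1$ from the ends of $J$, then

$$\mu(\nu)\ge\alpha_{\min}\,\Delta'\,(\Delta/2)^{2K-2},\tag{9}$$

because some mean is at least $\Delta/2$ from every root of $q$. Also $\mu(\lambda)\ge c\gamma$.

Given a proper starting point $\nu^{(0)}$, choose $a\in(0,1]$ such that $\nu^{(0)}(B)\ge a\lambda(B)$ for every basic $B$. The choice $a=\mu(\nu^{(0)})/(1+2R)^{2K-1}$ always works and does not involve $\nu^*$. We use the step sizes

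$$\eta_k=h\,b_k,\qquad b_k=\min\{1,\,a(1+h)^k\},$$

where $0<h<1$. The elapsed time $t_k=\sum_{i<k}\eta_i$ is at least $hk-2\log(1/a)-1$.

**Theorem 2** *There is an $h_0>0$, depending only on $K$ and $R$, with the following property. Suppose that $h\le h_0$ and $\varepsilon\le h\,\mu(\lambda)$. Then from every proper starting point, all iterates of quadrature scoring exist and are proper, and*

$$\mathrm{KL}(p^*,p^{(k)})\le e^{-ct_k}\,\mathrm{KL}(p^*,p^{(0)})+C(\gamma+\varepsilon)^2 .$$

*In the population case with $\gamma=0$, the hypothesis on $\varepsilon$ holds for every $\nu^*$, and the likelihood never decreases.*

We need five lemmas. In them, $\nu$ is proper and $\varepsilon\le h\mu(\lambda)$, and no constant depends on $h$. Define

$$W_n=\sup\Big\{\frac{\lambda(ws^2)}{\nu(ws^2)}:\ s\ne0,\ \deg(ws^2)\le n\Big\},\qquad W=W_{2K-1}.$$

Thus $1=W_0\le W_1\le\dots\le W$. A large value of $W$ means that $\nu$ is, in some direction, much more degenerate than the target. Our aim is to bound $W_n$ along the iteration, one degree at a time.

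**Lemma 2** *$W_n$ is at most $2^K$ times the supremum of $\lambda(B)/\nu(B)$ over basic $B$ of degree at most $n$. If $\nu(wq^2)\ge\beta$ for a given $w$ and all basic $wq^2$ with $\deg q\le\deg s$, then $\nu(ws^2)\ge c\beta\|s\|_J^2$.*

**Proof.** Let $z$ be a complex root of $s$, and let $z'$ be the nearest point of $J$. For $y\in J$, the quantity $|y-z|^2$ lies between one and two times $(y-z')^2+|z-z'|^2$. Multiplying over the roots gives

$$\sum_i c_iq_i^2\le s^2\le2^K\sum_ic_iq_i^2\quad\text{on }J.$$

Here $c_i\ge0$, and each $q_i$ is monic with roots in $J$ and degree at most $\deg s$. Both claims follow, the second because $\|s\|_J^2\le C\sum_i c_i$. □

The next lemma says that if degeneracy first appears at $B$, then $B$ nearly divides $\omega^2$.

**Lemma 3** *Let $B$ be basic of degree $n\ge1$. Then*

$$S\le C\big(\lambda(B)+W_{n-1}\nu(B)\big).\tag{10}$$

*If $W_{n-1}\nu(B)\le\delta\lambda(B)$ and $\delta$ is below a small constant, there is a polynomial $Z$ of degree at most $2K$ such that*

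$$\|Z\|_J\le C,\qquad\|\omega^2-ZB\|_J\le C\sqrt\delta,\qquad\lambda(|\omega^2-ZB|)\le C\sqrt\delta\,\lambda(B).$$

**Proof.** Write $B=wq^2$ and divide: $\omega=A\,wq+s$, with $\deg s<\deg(wq)$. The divisor has leading coefficient $\pm1$ and bounded coefficients, so $\|A\|_J\le C$. Also $\deg s^2\le n-1$.

At the atoms of $\nu$ we have $s=-Awq$. Hence

$$\nu(s^2)\le C\nu(B),\qquad\lambda(s^2)\le CW_{n-1}\nu(B).$$

Together with $\varepsilon\le\lambda(B)$, this gives Eq. (10). Put $Z=wA^2$, so that $\omega^2-ZB=2Awqs+s^2$. Cauchy–Schwarz gives the bound under $\lambda$.

It remains to show that $\|s\|_J^2\le C\delta$. Let $\tilde q$ be any monic polynomial with roots in $J$ and degree below $\deg(wq)$. Divide again: $q=\tilde A\tilde q+\tilde s$, with $\|\tilde A\|_J\le C$. Both $\tilde q^2$ and $w\tilde s^2$ have degree at most $n-1$, and $\nu(w\tilde s^2)\le C(\nu(B)+\nu(\tilde q^2))$. Therefore

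$$\frac{\nu(B)}{\delta}\le\frac{\lambda(B)}{W_{n-1}}\le\frac{C\big(\lambda(\tilde q^2)+\lambda(w\tilde s^2)\big)}{W_{n-1}}\le C\big(\nu(\tilde q^2)+\nu(B)\big).$$

For small $\delta$ this gives $\nu(\tilde q^2)\ge c\nu(B)/\delta$. Lemma 2 then yields

$$c\|s\|_J^2\,\nu(B)/\delta\le\nu(s^2)\le C\nu(B).$$

Since $\nu$ is proper, $\nu(B)>0$, and we may cancel it. □

**Lemma 4** *If $\eta W$ is below a small constant, then $\nu^+$ exists and is proper, $\nu^+(ws^2)\ge\frac12\nu(ws^2)$ for all $w$ and $s$, and*

$$|p^+-p-\eta\dot p|_*\le C\,\nu^+(\omega^2)\le C\eta^2WS.$$

**Proof.** Eq. (10) gives $S\le CW\nu(B)$ for every basic $B$; the case $B=1$ is immediate. By Lemma 2,

$$\|s\|_J^2\,S\le CW\nu(ws^2).\tag{11}$$

Eq. (8) now gives $|\tau(ws^2)|\le CW\nu(ws^2)$. For small $\eta W$, the functional in Eq. (2) is thus at least $\frac12\nu(ws^2)$ on $ws^2$. So $\nu^+$ exists. Taking $s$ to vanish at all but one of its atoms shows that the remaining atom is interior to $J$.

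Apply Eq. (4) with $Y=\omega^2$. The polynomial part is covered by Eq. (2), and both $\nu$ and $\tau$ annihilate the remainder. Hence

$$p^+-p-\eta\dot p=\int\omega(y)^2\,\phi[m_1,m_1,\dots,m_K,m_K,y]\,d\nu^+(y),$$

which proves the first inequality.

Let $\omega^+$ be the node polynomial of $\nu^+$, and put $s=\omega-\omega^+$. This has degree below $K$ and equals $\omega$ at the atoms of $\nu^+$. Therefore

$$X:=\nu^+(\omega^2)=\nu^+(s^2)=\nu^+(s\omega)=\eta\,\tau(s\omega).\tag{12}$$

We have $\nu(s^2)\le2X$. Eqs. (8) and (11) then give

$$X\le\eta\big(\sqrt{\lambda(s^2)S}+C\|s\|_JS\big)\le C\eta\sqrt{WXS},$$

which is the second inequality. □

The central step is to show that scoring pushes back against a degeneracy. Eq. (8) is not enough for this, because its error term can be as large as $\lambda(B)$. We replace $B$ by a comparable function for which the main term and the error combine into a square.

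**Lemma 5** *There are constants $c_1,\delta_1\in(0,1)$ with the following property. Let $B$ be basic of degree $n\ge1$ with $\lambda(B)>0$, and let $p_0$ be a mixture on $J$. Then there is a function $u$, with $c_1B\le u\le B/c_1$ on $J$, such that*

$$\nu^+(u)\ge\nu(u)+c_1\eta\,\lambda(B)$$

*for every proper $\nu$ and step $\eta>0$ that satisfy*

$$\int|p-p_0|\le\delta_1,\qquad W_{n-1}\nu(B)\le\delta_1\lambda(B),\qquad\eta W\le\delta_1,\qquad h\le\delta_1 .$$

**Proof.** Let $\sigma$ be the probability distribution $B\,d\lambda/\lambda(B)$. Using the inner product of $p_0$, define

$$\bar v=\int\psi_B\,d\sigma,\qquad u(y)=\langle\bar v,\phi_y\rangle=B(y)\,\langle\bar v,\psi_B(y)\rangle .$$

The last equality holds because $\bar v\perp T_B$. By Lemma 1(c), $u$ is within constant factors of $B$.

Put $\chi=\bar v/p_0$. Then $\lambda(u)=\lambda(B)\int\chi\bar v$ and $\nu^+(u)-\nu(u)=\int\chi\,(p^+-p)$. Expand $p^+-p$ by Lemma 4 and Eq. (7), and replace the factor $\omega^2$ by $ZB$ from Lemma 3. This gives

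$$\nu^+(u)-\nu(u)=\eta\lambda(B)\big(\Phi+O(\sqrt{\delta_1})\big),\qquad
\Phi=\int\chi\Big(\bar v-\int Z\,\psi_{\omega^2}\,d\sigma\Big)dx,$$

where $\psi_{\omega^2}$ is formed with the inner product of $p$. The error collects four terms:

- The replacement of $\omega^2$ costs $O(\eta\sqrt{\delta_1}\,\lambda(B))$.
- The term $\eta\nu(u)$ is $O(\eta\delta_1\lambda(B))$.
- The sampling term is $O(\eta\varepsilon)$, and $\varepsilon\le\delta_1\lambda(B)$.
- The remainder in Lemma 4 is $O(\eta\delta_1S)$, and $S\le C\lambda(B)$ by Eq. (10).

Fix $w$ and $n$, for which there are finitely many choices. Regard $\Phi$ as a function of $\sigma$, the mixing distributions of $p$ and $p_0$, the roots of $B$ and $\omega$, and the coefficients of $Z$, all varying independently. It is continuous on a compact set. It therefore suffices to prove that $\Phi>0$ on the closed subset where $p=p_0$ and $\omega^2=ZB$. Compactness will then give $\Phi\ge c$ whenever $\int|p-p_0|$ and $\|\omega^2-ZB\|_J$ are small enough.

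On that subset $T_B\subset T_{\omega^2}$, and

$$Z\,\psi_{\omega^2}=(I-\Pi_{\omega^2})\,\psi_B .$$

Indeed, both sides are continuous in $y$ and become $(I-\Pi_{\omega^2})\phi_y$ when multiplied by $B(y)$. It follows that $\Phi=\|\Pi_{\omega^2}\bar v\|^2$.

Since $\deg B<2K$, the polynomial $Z$ has a root $y_0\in J$, and $(y-y_0)B$ divides $\omega^2$. Hence $\psi_B(y_0)\in T_{\omega^2}$. By Lemma 1(c), $\langle\bar v,\psi_B(y_0)\rangle>0$, so $\Pi_{\omega^2}\bar v\ne0$. Choosing $\delta_1$ and $c_1$ small completes the proof. □

**Lemma 6** *Let $\bar p$ be a mixture on $J$ with at most $K$ components, and put $D=\|\bar p-p\|$. Suppose that a mixture $p^+$ on $J$ satisfies*

$$|p^+-p-\eta\,\Pi_{\omega^2}(\bar p-p)|_*\le\eta(\theta D+\beta),\qquad0<\eta\le\theta.$$

*If $\theta$ is below a small constant, then $\mathrm{KL}(\bar p,p^+)\le(1-c\eta)\mathrm{KL}(\bar p,p)+C\eta\beta^2$.*

**Proof.** The inequality $\log x\le x-1$ gives

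$$\mathrm{KL}(\bar p,p^+)-\mathrm{KL}(\bar p,p)\le-\langle\bar p-p,\;p^+-p\rangle+\int\frac{\bar p\,(p^+-p)^2}{p\,p^+}.$$

By Lemma 1(a) and (b), the right side is at most

$$-c\eta D^2+C\eta D(\theta D+\beta)+C\eta^2(D+\beta)^2 .$$

For small $\theta$ this is at most $-c\eta D^2+C\eta\beta^2$, with new constants. Now use Eq. (5). □

**Proof of Theorem 2.** (1) We first show that the iterates are proper and that

$$W_n(\nu^{(k)})\le C_n/b_k\qquad(0\le n\le2K-1).\tag{13}$$

We may assume that $\delta_1$ is small enough for Lemma 4. A step with $\eta W\le\delta_1$ changes $p$ by at most $C\eta$ in $L^1$. So there is a constant $t_*\in(0,1]$ such that steps of this kind with total size at most $t_*$ change $p$ by at most $\delta_1$. Set $C_0=1$ and define in turn

$$\theta_n=\frac{c_1\delta_1}{C_{n-1}},\qquad\theta_n'=\min\Big\{\frac{c_1^2\theta_n}4,\frac{c_1t_*}2\Big\},\qquad C_n=\frac{2^K}{c_1\theta_n'} .$$

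The $C_n$ increase and do not depend on $h$. We require $h\le\min\{t_*/2,\ \delta_1/C_{2K-1}\}$.

Suppose that Eq. (13) holds before iteration $k$. Every earlier step then has $\eta W\le\delta_1$, so $\nu^{(k)}$ is proper. Let $j$ be the first index with $t_k-t_j\le t_*$. Either $j=0$ or $t_k-t_j\ge t_*/2$.

Fix a basic $B$ of degree $n\ge1$ with $\lambda(B)>0$. Take $u$ from Lemma 5 with $p_0=p^{(j)}$, and put $\xi_i=\nu^{(i)}(u)/\lambda(B)$. For $j\le i<k$ there are two cases.

- If $\xi_i\le\theta_nb_i$, then $W_{n-1}(\nu^{(i)})\,\nu^{(i)}(B)\le\delta_1\lambda(B)$. Lemma 5 gives $\xi_{i+1}\ge\xi_i+c_1\eta_i$.
- Otherwise, Lemma 4 and $b_{i+1}\le2b_i$ give $\xi_{i+1}\ge c_1^2\xi_i/2\ge\theta_n'b_{i+1}$.

Since $b_{i+1}\le b_i+\eta_i$ and $\theta'_n\le c_1$, induction on $i$ yields

$$\xi_k\ge\min\{\theta_n'b_k,\ \xi_j+c_1(t_k-t_j)\}.$$

If $j=0$, the second entry is at least $c_1(a+t_k)\ge c_1b_k$. If $j>0$, it is at least $c_1t_*/2$. In both cases $\xi_k\ge\theta_n'b_k$, and so $\nu^{(k)}(B)\ge c_1\theta_n'b_k\lambda(B)$. Lemma 2 gives Eq. (13) at iteration $k$.

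(2) We now know that $\eta_kW\le Ch$ at every iteration. Let $D=\|p^*-p\|$. Since $\nu(\omega^2)=0$, integration against Hermite polynomials gives $\nu^*(\omega^2)\le CD$. Hence $S\le C(D+\gamma+\varepsilon)$. Eq. (7) and Lemma 4 then show that

$$|p^+-p-\eta\,\Pi_{\omega^2}(p^*-p)|_*\le C\eta\,(hD+\gamma+\varepsilon).$$

For small $h$, Lemma 6 applies with $\bar p=p^*$ and $\beta=C(\gamma+\varepsilon)$. Iterating it proves the bound. When $\gamma=\varepsilon=0$ it also proves monotonicity. □

**Corollary 1** *Fix $h\le h_0$ and a failure probability, and let $\gamma\le1$ be a sufficiently large multiple of $N^{-1/2}$. After $O(\log(N/a))$ iterations, and uniformly in $\nu^*$, we have $\mathrm{KL}(p^*,p^{(k)})=O(1/N)$, and the 1-Wasserstein distance from $\nu^{(k)}$ to $\nu^*$ is $O(N^{-1/(4K-2)})$.*

**Proof.** Markov's inequality and $\mu(\lambda)\ge c\gamma$ verify the hypothesis of Theorem 2 with the required probability. By Eq. (5) and Lemma 1(a), the first $2K-1$ moments are then correct to $O(N^{-1/2})$. Wu and Yang (2020) show that two distributions on $J$ with at most $K$ atoms, whose first $2K-1$ moments differ by at most $\delta$, are within Wasserstein distance $C\delta^{1/(2K-1)}$. □

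This is the minimax rate for the mixing distribution (Heinrich & Kahn, 2018; Wu & Yang, 2020). When the sample is large enough to reveal all $K$ components, the penalty can be dropped and the likelihood maximized exactly.

**Theorem 3** *Let $\nu^*$ be proper, and suppose that $\gamma=0$ and $\varepsilon\le h\mu(\nu^*)$, with $h$ below a small constant. Then $l$ has a unique maximizer $\hat p$ among mixtures on $J$ with at most $K$ components. From every proper starting point,*

$$\mathrm{KL}(\hat p,p^{(k)})\le Ce^{-ct_k}\qquad\text{for all }k.$$

**Proof.** Write $\mu=\mu(\nu^*)$. A maximizer $\hat\nu$ exists by compactness, and Eq. (6) gives $|\hat p-p^*|_*\le C\varepsilon$. Theorem 2 and Eq. (5) prove the bound up to the first $k$ at which $e^{-ct_k}\le h^2\mu^2$. From then on $D=\|\hat p-p\|\le Ch\mu$, and both $\hat\nu$ and the iterate $\nu$ have margin at least $\mu/2$.

In particular $\hat\nu$ is proper, so it is a stationary point. If $\hat\omega$ is its node polynomial, then

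$$E_{\mathcal D}[\hat v/\hat p]=\int\hat v\qquad\text{for all }\hat v\in T_{\hat\omega^2}.$$

For $s=\omega-\hat\omega$, Lemma 2 gives

$$c\mu\|s\|_J^2\le\hat\nu(s^2)=(\hat\nu-\nu)(s\omega)\le CD\|s\|_J ,$$

so $\|\omega-\hat\omega\|_J\le CD/\mu$.

Any $v\in T_{\omega^2}$ has the form $\Lambda(\phi_y)$, where $\Lambda$ is a combination of divided differences at the roots of $\omega^2$ with coefficients $O(\|v\|)$. Apply $\Lambda$ to Eq. (4) with $Y=\hat\omega^2$. The polynomial part gives some $\hat v\in T_{\hat\omega^2}$. In the remainder we may replace the factor $\hat\omega^2$ by $\hat\omega^2-\omega^2$, because $\Lambda$ annihilates multiples of $\omega^2$. Thus $|v-\hat v|_*\le C\|v\|D/\mu$.

Stationarity, Eq. (3) and $|\hat p-p^*|_*\le C\varepsilon$ now give

$$\Big|E_{\mathcal D}\frac vp-\langle v,\hat p\rangle\Big|
=\Big|(E_{\mathcal D}-E_{\hat p})\Big[\frac{v-\hat v}{p}+\frac{\hat v\,(\hat p-p)}{p\,\hat p}\Big]\Big|
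\le\frac{C\varepsilon D\|v\|}{\mu}\le ChD\|v\| .$$

As in Theorem 1, this implies $|\dot p-\Pi_{\omega^2}(\hat p-p)|_*\le ChD$.

Finally, for $s=\omega-\omega^+$, Eq. (12) gives $c\mu\|s\|_J^2\le X\le C\eta D\|s\|_J$. Hence $X\le C\eta^2D^2/\mu\le Ch\eta D$. Lemma 6 therefore applies with $\bar p=\hat p$ and $\beta=0$, which proves the bound for the remaining $k$. The iterates converge to every maximizer, so there is only one. □

Suppose that the true means are at least $\Delta$ apart and stay a fixed distance from the ends of $J$. By Eq. (9), Theorem 3 applies once $N$ is a large multiple of $\alpha_{\min}^{-2}\Delta^{-(4K-4)}$. For fixed $K$, this is the sample size that Gassiat and Naulet (2026) find for merely estimating the number of components.

## 5 Comparisons with monotone methods

We now turn to algorithms that take straight steps in the weights and means. Let $K\ge2$, $R=1$ and $\gamma=0$. Fix a *shape* $\Theta^*=(\alpha^*,z^*)$ with positive weights and $z_1^*<\dots<z_K^*$, and let the true means be $\Delta z^*_i$, with $\Delta$ small.

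We write candidates as $\Theta=(\alpha,z)$, with means $\Delta z_i$. This rescaling is linear, so it preserves line segments. Constants may now depend on the shape, but not on $\Delta$. Let $\mathcal B$ be the closed ball about $\Theta^*$ of a sufficiently small radius $\rho$, independent of $\Delta$, and put $E=\Delta^{2K-1}$.

Let $M_r(\Theta)=\sum_i\alpha_iz_i^r$ for $1\le r\le2K-1$. By Hermite interpolation, the Jacobian $DM$ is invertible at $\Theta^*$. By Lemma 1(a),

$$\|p-p^*\|\asymp\max_r\Delta^r|M_r(\Theta)-M_r(\Theta^*)|.\tag{14}$$

The disparity among these scales is the source of the poor conditioning. It has no effect on a full scoring step.

**Theorem 4** *For $\Theta\in\mathcal B$, the scoring direction $d$ satisfies*

$$|\Theta+d-\Theta^*|\le C\big(|\Theta-\Theta^*|^2+\varepsilon/E\big).$$

**Proof.** We have $\nu^*(\omega^2)\le C\Delta^{2K}|\Theta-\Theta^*|^2$. Apply Eq. (8) to $y^r$ and divide by $\Delta^r$. This gives

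$$DM(\Theta)\,d=M(\Theta^*)-M(\Theta)+O\big(\Delta|\Theta-\Theta^*|^2+\varepsilon/E\big).$$

Taylor's theorem and the bounded inverse of $DM$ finish the proof. □

Matters change if the likelihood is not allowed to fall. Assume $\varepsilon\le E$, and define the *ridge*

$$\mathcal R=\{\Theta\in\mathcal B:\ l(\Theta)\ge l(\Theta^*)-E^2\}.$$

Let $\Gamma$ be the arc through $\Theta^*$ in $\mathcal B$ on which $M_1,\dots,M_{2K-2}$ are constant. It reaches the boundary of $\mathcal B$. By Eqs. (6) and (14), it lies in $\mathcal R$ when $\rho$ is small.

For a step $d=(\delta\alpha,\delta z)$, the first moment is exactly quadratic:

$$M_1(\Theta+td)=M_1(\Theta)+t\,DM_1(\Theta)d+t^2Q(d),\qquad Q(d)=\sum_i\delta\alpha_i\,\delta z_i.\tag{15}$$

For $1\le j\le K-1$, let $V_j$ be the $j$-dimensional space on which $DM_r(\Theta^*)$ vanishes for all $r\le2K-1-j$. We call the shape *$j$-curved* if $Q$ is definite on $V_j$.

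**Lemma 7** *Almost every shape is 1-curved, and a nonempty open set of shapes is $(K-1)$-curved. For $K=2$, every shape with unequal weights is 1-curved.*

**Proof.** Drop the stars, and put $\omega=\prod_i(y-z_i)$ and $\beta_i=\omega''(z_i)/\omega'(z_i)$. For a polynomial $g$ of degree below $j$, consider the functional

$$f\mapsto(fg)[z_1,z_1,\dots,z_K,z_K]=\sum_i\frac{(fg)'(z_i)-\beta_i\,(fg)(z_i)}{\omega'(z_i)^2}.$$

It annihilates polynomials of degree at most $2K-1-j$. By counting dimensions, these functionals correspond exactly to the steps in $V_j$. Reading off $\delta\alpha_i$ and $\alpha_i\delta z_i$ gives

$$Q=\sum_i\kappa_i\,(gg'-\beta_ig^2)(z_i),\qquad\kappa_i=\frac1{\alpha_i\,\omega'(z_i)^4}.$$

For $j=1$ the condition is $\sum_i\kappa_i\beta_i\ne0$. Since $\beta_K>0$, this sum is a nonzero rational function of the weights. For $K=2$ it vanishes only when $\alpha_1=\alpha_2$.

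For $j=K-1$, take $z_i=L^{i-2}$, and choose the weights so that $\kappa_i$ is proportional to $z_iL^{-(i-2)^2}$. As $L\to\infty$, we have $\beta_iz_i\to2(i-1)$. In the basis $L^{-r^2/2}y^r$, $0\le r\le K-2$, the $(r,r')$ entry of $Q$ is a common positive multiple of

$$L^{-(r-r')^2/4}\sum_iL^{-(i-2-(r+r')/2)^2}\Big(\frac{r+r'}2-\beta_iz_i\Big).$$

This tends to $0$ for $r\ne r'$ and to $-(r+2)$ for $r=r'$. So $Q$ is negative definite for large $L$, and definiteness is an open condition. □

**Theorem 5** *Let the shape be $j$-curved, and let $\Theta$ and $\Theta+d$ lie in $\mathcal R$. Suppose that either*

*(a) $\Theta+d/2\in\mathcal R$, or*

*(b) $d^TGd\le A\,|d^T\nabla l|$ for a fixed $A$, where $G$ is the Fisher information $F$ or the negative Hessian $-H$ at $\Theta$.*

*Then $|d|\le C\Delta^j$, where $C$ may depend on $A$. Conversely, for every shape, each point of $\Gamma$ can be joined to $\Theta^*$ by $O(\Delta^{-(K-1)})$ segments that lie in $\mathcal R$.*

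**Proof.** (1) On $\mathcal R$, Eqs. (6) and (14) give $|p-p^*|_*\le CE$ and $|M_r-M_r(\Theta^*)|\le C\Delta^{2K-1-r}$. Comparing the two ends of the step, we obtain

$$|DM_r(\Theta^*)d|\le C\Delta^j+C\rho|d|\qquad(r\le2K-1-j).$$

So $d$ is within $C\Delta^j+C\rho|d|$ of $V_j$. For small $\rho$, either $|d|\le C\Delta^j$ or $|Q(d)|\ge c|d|^2$. Assume the latter.

(2) In case (a), take the second difference of Eq. (15) at $t=0,\frac12,1$. It gives $|Q(d)|\le C\Delta^{2K-2}$, and hence $|d|\le C\Delta^{K-1}$.

(3) In case (b), let $\dot p$ and $\ddot p$ be the derivatives of $p$ along $d$. Both integrate to zero, and $|\ddot p|_*\le C\Delta|d|^2$. Eq. (3) and $|p-p^*|_*\le CE$ give

$$|d^T\nabla l|\le CE\|\dot p\|,\qquad d^TFd=\|\dot p\|^2,$$

$$-d^THd=E_{\mathcal D}\big[(\dot p/p)^2-\ddot p/p\big]\ge(1-CE)\|\dot p\|^2-CE\Delta|d|^2 .$$

For either choice of $G$, it follows that $\|\dot p\|\le C(E+\sqrt{E\Delta}\,|d|)$. Also $\Delta|DM_1(\Theta)d|\le C\|\dot p\|$ by Lemma 1(a). Eq. (15) at $t=1$ now yields

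$$c\Delta|d|^2\le\Delta|Q(d)|\le CE+C\sqrt{E\Delta}\,|d| .$$

Thus $\Delta|d|^2\le CE$, and again $|d|\le C\Delta^{K-1}$.

(4) For the converse, inscribe in $\Gamma$ a polygon with sides of length at most $\theta\Delta^{K-1}$. Along each side, $M$ differs from its linear interpolant by $O(\theta^2\Delta^{2K-2})$. By Eq. (14), $\|p-p^*\|\le C(\rho+\theta^2)E$. For small $\rho$ and $\theta$, Eq. (6) puts the polygon in $\mathcal R$. □

Condition (a) holds for any search direction if the line search stops at or before the first local maximum. This covers such versions of gradient, conjugate gradient and quasi-Newton methods. It also holds for EM, because the expected complete log likelihood is concave in $(\alpha,m)$, so the likelihood stays at or above its starting value along the whole step. These methods gain nothing by leaving $\mathcal B$, since the theorem applies to the part of each segment that lies inside it.

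Condition (b) holds for every step $\eta(G+G')^{-1}\nabla l$ with $G'$ positive semidefinite and $0\le\eta\le A$. This covers damped Newton, Levenberg–Marquardt and trust region steps that are accepted only if the likelihood does not fall. For population scoring with $\eta\le1$, Theorem 4 and convexity keep the iterates in $\mathcal B$.

The table lists the number of iterations needed to halve the parameter error in the population case. The shape is $(K-1)$-curved and the start is an end of $\Gamma$.

| Method | Monotone | Iterations |
|---|---|---|
| EM, or any line search that stops by the first local maximum | yes | at least $c\Delta^{-(K-1)}$ |
| Safeguarded Newton, while it remains in $\mathcal B$ | yes | at least $c\Delta^{-(K-1)}$ |
| Scoring with step halving | yes | at least $c\Delta^{-(K-1)}$ |
| Scoring with full steps | no | one |
| Quadrature scoring | yes | $O(1)$ |

For the last row, note that $\nu^{(0)}(ws^2)$ and $\nu^*(ws^2)$ are both comparable to the squared coefficient norm of $z\mapsto s(\Delta z)$. So $a$ can be taken independent of $\Delta$. Since $\mathrm{KL}(p^*,p^{(0)})\le E^2$, Theorem 2 and Eq. (14) give the claim.

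Theorem 5 also applies to samples. If $N$ is a large multiple of $\Delta^{-(4K-2)}$, then $\varepsilon\le E$ with high probability, and the lower bound has order $N^{(K-1)/(4K-2)}$. Corollary 1 needs only order $\log N$.

The idea of bounding the length of descent steps in a curved valley appears in Jarre's (2013) analysis of an artificial test function. That parametrization can create such valleys is familiar in nonlinear least squares (Bates & Watts, 1980; Transtrum, Machta & Sethna, 2010). Theorem 5 shows that the obstruction occurs for almost every mixture shape as the separation tends to zero. It also determines the exact worst-case exponent for paths that stay on the ridge.

## 6 Conclusions

For univariate Gaussian location mixtures, overlap need not slow the maximization of the likelihood. Quadrature scoring keeps the parameters valid, increases the population likelihood at every step, and converges globally at a rate that is independent of the separation and the weights.

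Both sides of the earlier debate were partly right. Scoring is very fast near a poorly separated solution, as Redner and Walker expected. Its safeguarded form and the usual monotone competitors of EM are slow there, as Xu and Jordan expected. The slowdown comes from combining monotonicity with straight steps in the weights and means.

The results have limits. They concern one dimension, a known common variance and exact arithmetic. The constants, including the admissible step size, come from compactness and may deteriorate rapidly with $K$ and $R$, and we have not tested the algorithm numerically. The lower bounds concern starting points on the ridge, and those under condition (b) apply only while the iterates remain in $\mathcal B$. Unknown variances and multivariate means will need further ideas, because the total positivity behind Lemma 1 is not available there.
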